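# ADAGRAD NEEDS A CLOCK: ALMOST SURE LAST-ITERATE LOWER BOUNDS UNDER I.I.D. CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Almost sure last-iterate rates have been claimed for a flexible AdaGrad-Norm with stepsize $a(b+\sum_i\|g_i\|^\gamma)^{-\alpha}$, where $\alpha\in[\frac12,1]$ and $\gamma\in(0,2]$. We show that this method has **no almost sure last-iterate rate**, even with i.i.d. convex 1-smooth losses, bounded gradients and arbitrarily small stepsizes. For strongly convex objectives, bounded gradients, $\alpha<1$ and a small initial stepsize, a finite first moment of the sample smoothness constant restores a rate, and no lower moment does. We then find the best possible repair for uniformly smooth convex losses with a common minimizer. **No scalar stepsize rule** guarantees a prescribed rate faster than $t^{-2/3}$. When a deterministic clock is added to the accumulator and $\alpha<1$, the best exponent is exactly $\min\{\frac23,\frac{2-2\alpha}{2-\alpha\gamma}\}$.

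## 1 INTRODUCTION

AdaGrad (Duchi et al., 2011) lowers its stepsize in response to the gradients it observes. A practitioner usually runs it once and keeps the iterate at which training stops. The relevant guarantee is therefore a rate that holds at all late iterations of almost every run.

Anonymous (n.d.) states such rates for

$$x_{t+1}=x_t-\eta_tg_t,\qquad S_t=b+\sum_{i=1}^t\|g_i\|^\gamma,\tag{FlexAdaGrad-Norm}$$

with $\eta_t=aS_{t-1}^{-\alpha}$ (Type I) or $\eta_t=aS_t^{-\alpha}$ (Type II). That paper writes $\alpha=\frac12+\epsilon$ and calls $\gamma$ the flexibility parameter. The original AdaGrad-Norm is Type II with $\alpha=\frac12$ and $\gamma=2$. We ask how far guarantees of this kind can go.

### 1.1 MOTIVATION

#### 1.1.1 Rare samples

Suppose the model already fits all common samples. The gradients are then tiny and the accumulator stalls. When a rare sample finally arrives, the stepsize is about as large as it was before the wait. The resulting error is brief, but an almost sure rate must cover it, since a stopping time can select that moment.

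Existing lower bounds leave two issues open.

- **Issue 1:** Ou & Wang (2026) exclude rates *in expectation* with a time-dependent oracle that fires at most once. Each of their trajectories eventually converges geometrically. Their example says nothing about almost sure rates or i.i.d. data.
- **Issue 2:** The almost sure lower bounds of Ou et al. (2026) use heavy-tailed noise and predictable stepsizes. They cover neither bounded gradients nor Type II rules.

#### 1.1.2 Clocks and flexibility

A natural remedy is to let the stepsize see elapsed time. We call a deterministic sequence $c_t\ge0$ a *clock* and consider

$$\eta_t=a(c_t+S_{t-1})^{-\alpha}\qquad\text{or}\qquad\eta_t=a(c_t+S_t)^{-\alpha}.\tag{Clocked}$$

A fast clock damps the response to a rare sample, but it also slows the learning of that sample. This leads to our **question:**

*Under i.i.d. convex losses, when does FlexAdaGrad-Norm have an almost sure last-iterate rate, and what is the best rate that a change of stepsize can deliver?*

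### 1.2 Our Contributions

(1) We construct i.i.d. convex problems on which (FlexAdaGrad-Norm) violates any prescribed rate with probability one. This refutes Theorems 3.3, 3.4, 3.7 and 3.8 of Anonymous (n.d.).

(2) In the strongly convex case, we identify the critical moment of the sample smoothness constant.

(3) For uniformly smooth convex losses with a common minimizer, we find the optimal rate over all scalar stepsize rules, with no logarithmic gap. We also find the optimal exponent of (Clocked) for every $\gamma$ and every $\alpha<1$.

**Theorem 1.1 (Informal).** *Let the losses be i.i.d. and convex, and let the stepsize be of either type.*

- *(FlexAdaGrad-Norm) has no almost sure last-iterate rate on the class of 1-smooth losses on $\mathbb R^2$ with a common minimizer.*
- *Suppose the objective is strongly convex, the gradients are bounded, $\alpha<1$ and the initial stepsize is small. If the sample smoothness constant is integrable, the rate is $O(t^{-\alpha}\log t)$. Finite moments of all orders below one guarantee no rate.*
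- *For 1-smooth losses with a common minimizer in dimension $d\geq2$, the rate $o(t^{-2/3})$ is attainable and no scalar stepsize rule improves it. For $\alpha<1$, the best exponent of (Clocked) is $\theta^*=\min\{\frac23,\frac{2-2\alpha}{2-\alpha\gamma}\}$.*

| Source | Stepsize | Oracle | Sense | Last-iterate rate |
|---|---|---|---|---|
| Ou & Wang (2026) | AdaGrad | time-dependent | expectation | none |
| Ou et al. (2026) | best bounded predictable | second moments | a.s. | $t^{-1/3}$ up to logs |
| Attia et al. (2025) | constant $\eta$ | INT | expectation | $\tilde O(t^{-1+\eta/2})$ |
| Theorem 3.2 | Type I, II | INT | a.s. | **none** |
| Theorems 3.6, 3.8 | best of all scalar rules | INT | a.s. | $o(t^{-2/3})$, **sharp** |
| Corollary 3.9 | best clock, $\alpha<1$ | INT | a.s. | exponent $\theta^*$, **sharp** |

Table 1: Smooth convex objectives. "INT" means i.i.d. convex 1-smooth losses with a common minimizer.

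### 1.3 Related Works

**Almost sure convergence.** Pelletier (1998), Sebbouh et al. (2021) and Liu & Yuan (2022) give almost sure rates for SGD. Ou et al. (2026) show that the exponent $\frac13$ is optimal for bounded predictable stepsizes under second-moment assumptions. Their construction sets progress in a flat coordinate against shocks in a curved one, and Theorem 3.6 uses the same conflict. In our construction the same rare sample causes both progress and shock, so inspecting the current gradient does not help.

**Last-iterate convergence.** Attia et al. (2025) obtain nearly $1/t$ in expectation for smooth interpolation. Our upper bound compares successive tail windows, in the spirit of Shamir & Zhang (2013) and Jain et al. (2021). It uses the hyperbolic-cosine method of Pinelis (1994).

**AdaGrad.** Li & Orabona (2019) prove almost sure convergence for Type I without a last-iterate rate. Preobrazhenskaia et al. (2026) treat deterministic nonsmooth problems. Liu et al. (2022) modify the accumulator to obtain noiseless last-iterate rates. The observation that a stalled accumulator is vulnerable to a late pulse appears in Ou & Wang (2026), who ask which sampling assumptions restore rates. Section 3.2 addresses the almost sure form of that question.

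## 2 PRELIMINARY

**Notation.** We write $s_+=\max\{s,0\}$ and $\Delta_t=f(x_t)-f^*$. The symbol $\mathbb E_t$ denotes expectation given $\xi_1,\dots,\xi_{t-1}$. A *rate* is a positive sequence $r(t)\to0$. Constants in almost sure $O(\cdot)$ bounds may depend on the trajectory.

### 2.1 Problem set up

We minimize a finite function $f(x)=\mathbb E F(x,\xi)$ over $\mathbb R^d$. The samples $\xi_t$ are i.i.d. and $g_t=\nabla F(x_t,\xi_t)$.

**Assumption 2.1.** *Each $F(\cdot,\xi)$ is convex and $L(\xi)$-smooth.*

**Assumption 2.2.** *Almost surely, $\|g_t\|\le1$ for all $t$.*

**Assumption 2.3 (smooth interpolation).** *Assumption 2.1 holds with $L(\xi)\le1$, and some point minimizes almost every $F(\cdot,\xi)$.*

Throughout, $\alpha\in[\frac12,1]$ and $\gamma\in(0,2]$. A *tuning* is a choice of $a,b>0$, of $\alpha,\gamma$ and of the type. It is *normalized* if $b>1$ and $ab^{-\alpha}\le1$. Put $\bar\eta_t=aS_{t-1}^{-\alpha}$. For a normalized tuning without a clock, Assumption 2.2 gives

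$$\tfrac12\bar\eta_t\le\eta_t\le\bar\eta_t\le1,\qquad\bar\eta_t\ge a(b+t)^{-\alpha},\qquad 1/S_{t-1}\le\bar\eta_t/a.\tag{1}$$

**Remark 2.4.** Normalization only fixes units. If the method runs on the losses $\kappa\lambda F(x/\lambda,\xi)$, then $x_t/\lambda$ is a run on $F$ with $b$ and $c_t$ multiplied by $\kappa^{-\gamma}$ and $a$ multiplied by $\kappa^{1-\alpha\gamma}/\lambda$. For small $\kappa$ and large $\lambda$ this tuning is normalized. Our counterexamples therefore transfer to every tuning after rescaling.

## 3 MAIN RESULTS

Section 3.1 states the key proposition. Section 3.2 treats the unmodified method and Section 3.3 treats its repairs. The proofs are in Appendix B.

### 3.1 Stalling of the Accumulator

Give each sample a label $I\in\{0,1,2,\dots\}$, and put

$$q_i=\mathbb P(I\ge i)>0,\qquad\rho_i=\min\{t:I_t>i\}.$$

**Proposition 3.1.** *Run (FlexAdaGrad-Norm) with a normalized tuning, and let $q_2<1$. Suppose that for each $i\ge1$ there is a nonempty closed convex set $C_i$ such that:*

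*(a) losses with label at most $i$ are nonnegative, convex and $(2/q_i)$-smooth, and they vanish on $C_i$;*

*(b) $\mathbb E[F(x,\xi)\mid I\le i]\ge\frac{q_i}{16}\operatorname{dist}(x,C_i)^2$ for all $x$;*

*(c) for every sequence of samples, $\|g_t\|\le1$ and $\operatorname{dist}(x_t,C_i)\le1$ for all $t$.*

*Then almost surely, for all large $i$,*

$$\rho_i\ge2^{-i}/q_{i+1}\qquad\text{and}\qquad\eta_{\rho_i}\ge\exp(-2^i/q_i^3).$$

The second bound does not involve $q_{i+1}$. We can therefore lengthen the wait at will without weakening the bound on the stepsize.

### 3.2 Rates for (FlexAdaGrad-Norm)

**Theorem 3.2 (no rate, convex case).** *Fix a rate $r$, a normalized tuning and $x_1\in\mathbb R^2$ with $\|x_1\|\le\frac12$. There is a problem satisfying Assumptions 2.2 and 2.3 on which, almost surely,*

$$\limsup_{t\to\infty}\frac{\Delta_t}{r(t)}=\infty.\tag{2}$$

Under (2), each stopping time $\min\{t\ge n:\Delta_t\ge nr(t)\}$ is almost surely finite. In the next result, a single problem defeats all normalized tunings.

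**Theorem 3.3 (no rate, strongly convex case).** *For every rate $r$ there is a problem on $\mathbb R$ satisfying Assumption 2.1, with*

$$f(x)=x^2/4\qquad\text{and}\qquad\mathbb P(L(\xi)>s)\le2/s\quad\text{for all }s>0,$$

*such that Assumption 2.2 and (2) hold almost surely for each normalized tuning and each $0<|x_1|\le1$.*

**Remark 3.4.** With gradient bound $Q=1$ and their normalization $a=1$, all tunings in Theorems 3.3, 3.4, 3.7 and 3.8 of Anonymous (n.d.) are normalized. Our Theorem 3.3 thus contradicts all four. The error lies in their Proposition 3.1, which asserts summability of $t^{1-\eta}\|g_t\|^2S_t^{-1-\beta}$ for $\beta>0$ and certain $\eta<1$. If $\|g_t\|$ is one at powers of two and zero elsewhere, these terms are unbounded. Our examples do not contradict their best-iterate results.

In Theorem 3.3, $\mathbb EL(\xi)^p<\infty$ for every $p<1$. The exponent $p=1$ is critical.

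**Theorem 3.5 (a first moment suffices).** *Suppose Assumptions 2.1 and 2.2 hold, $f$ is $\mu$-strongly convex and $\mathbb EL(\xi)<\infty$. Take a normalized tuning with $\alpha<1$ and with $\bar\eta_1$ so small that*

$$\mathbb E\big[L(\xi)\mathbf 1\{\bar\eta_1L(\xi)>1\}\big]\le\mu/10.$$

*Then $\Delta_t=O(t^{-\alpha}\log t)$ almost surely.*

### 3.3 Optimal Rates for Modified Stepsizes

A *stepsize rule* sets $x_{t+1}=x_t-\eta_tg_t$, where $\eta_t\in\mathbb R$ is a measurable function of $t$, of independent internal randomness and of the losses $F(\cdot,\xi_1),\dots,F(\cdot,\xi_t)$. This includes both types with any clock, norm clipping, stochastic Polyak stepsizes and stochastic line searches.

**Theorem 3.6 (barrier for all rules).** *Fix a rate $r(t)=o(t^{-2/3})$, a stepsize rule and $x_1\in\mathbb R^2$. There is a problem satisfying Assumption 2.3 on which (2) holds almost surely.*

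The flexibility parameter imposes a second barrier. For $\alpha<1$, define

$$\theta_0=\frac{2-2\alpha}{2-\alpha\gamma},\qquad\theta^*=\min\{\tfrac23,\theta_0\}.$$

**Theorem 3.7 (cost of flexibility).** *Fix $\alpha<1$, $\gamma$ and $\theta>\theta_0$. There are two equally likely losses on $\mathbb R^2$ satisfying Assumptions 2.2 and 2.3 with the following property. For every normalized tuning with these exponents and every clock, (Clocked) started at $(1,0)$ has $t^\theta\Delta_t\to\infty$ almost surely.*

There are no further barriers.

**Theorem 3.8 (last-iterate upper bound).** *Suppose Assumption 2.3 holds and $\beta\in[\frac13,1)$. Let the stepsizes be positive and nonincreasing, with $\eta_t$ determined by $\xi_1,\dots,\xi_t$. Suppose that almost surely $0<\liminf t^\beta\eta_t\le\limsup t^\beta\eta_t<\infty$. Then $\Delta_t=o(t^{-(1-\beta)})$ almost surely.*

**Corollary 3.9 (optimal clock).** *Suppose Assumption 2.3 holds and $\alpha<1$. For any $a,b>0$ and either type, (Clocked) with $c_t=t^{(1-\theta^*)/\alpha}$ satisfies $\Delta_t=o(t^{-\theta^*})$ almost surely. No clock guarantees a larger exponent over all such problems and starting points in $\mathbb R^2$.*

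**Remark 3.10.** For the original AdaGrad-Norm, the repair is to add $t^{2/3}$ under the square root. In general, the exponent $\frac23$ is attainable exactly when $\gamma\ge3-1/\alpha$. The barrier concerns the last iterate only. With $\eta_t=1$, Lemma A.1(i) gives $\sum_t\mathbb E\Delta_t<\infty$, so the running average has almost sure rate $O(1/t)$.

## 4 CONCLUSION AND FUTURE DIRECTION

**Conclusion.** I.i.d. sampling, convexity, uniform smoothness and small stepsizes together do not give AdaGrad-Norm an almost sure last-iterate rate. Under smooth interpolation a clock restores one, and $t^{-2/3}$ is the limit for all scalar stepsizes. Lowering $\gamma$ never raises the optimal exponent, and it reduces that exponent once $\gamma<3-1/\alpha$.

**Future direction.** Theorems 3.2, 3.3 and 3.6 use infinitely many distinct losses. We have not determined the optimal rates for a fixed finite sum, or for methods with momentum or matrix preconditioning.

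## REFERENCES

Anonymous. AdaGrad converges in a robust sense: Almost sure last-iterate rates under any stopping time. Manuscript under review, n.d.

A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *SIAM Journal on Optimization*, 31, 2021.

X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. In *AISTATS*, 2019.

J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. In *COLT*, 2022.

Z. Liu, T. D. Nguyen, A. Ene, and H. L. Nguyen. On the convergence of AdaGrad(Norm) on $\mathbb R^d$: Beyond convexity, non-asymptotic rate and acceleration. arXiv:2209.14827, 2022.

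Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

W. Ou, A. Paudice, and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Processes and their Applications*, 78, 1998.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

M. Preobrazhenskaia, M. Sidorov, I. Preobrazhenskii, and E. Gorbunov. Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. arXiv:2604.10728, 2026.

O. Sebbouh, R. M. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In *COLT*, 2021.

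O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

## A TECHNICAL LEMMAS

**Lemma A.1.** *Let $\varphi$ be convex and $L$-smooth, and let all stepsizes lie in $(0,1/L]$.*

*(i) If $z$ minimizes $\varphi$ and $g=\nabla\varphi(x)$, then $\|g\|^2\le L\langle g,x-z\rangle$, $\|g\|^2\le2L(\varphi(x)-\varphi(z))$, and*

$$\|x-\eta g-z\|^2\le\|x-z\|^2-\eta\langle g,x-z\rangle.$$

*(ii) The map $x\mapsto x-\eta\nabla\varphi(x)$ is nonexpansive.*

*(iii) If $y_{j+1}=y_j-\eta_j\nabla\varphi(y_j)$, then $\varphi(y_n)\le\varphi(z)+\|y_0-z\|^2/(2\sum_{j<n}\eta_j)$ for every $z$.*

*Proof.* Parts (i) and (ii) follow from the standard co-coercivity inequalities (Nesterov, 2018, Theorem 2.1.5). For (iii), sum $2\eta_j(\varphi(y_{j+1})-\varphi(z))\le\|y_j-z\|^2-\|y_{j+1}-z\|^2$ and use that $\varphi(y_j)$ is nonincreasing. □

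**Lemma A.2.** *Let $W_0=0$ and $W_{j+1}=U_j+\zeta_j$, where $U_j$ is determined by the past and $\|U_j\|\le\|W_j\|$. Suppose that, given the past, $\zeta_j$ has mean zero, norm at most $B$ and second moment at most $B^2\nu$. Then for all $z,s>0$,*

$$\mathbb P(\|W_n\|\ge Bs/z)\le2\exp\big(-s+\tfrac12n\nu z^2e^z\big).$$

*Proof.* Following Pinelis (1994), let $\psi(w)=\cosh(z\|w\|/B)$. Its Hessian is at most $(z/B)^2\psi(w)$ times the identity. Also $\psi(w+\zeta)\le e^z\psi(w)$ when $\|\zeta\|\le B$. By Taylor's formula, the conditional mean of $\psi(W_{j+1})$ is at most $(1+\frac12\nu z^2e^z)\psi(W_j)$. Iterate and apply Markov's inequality. □

## B PROOF OF SECTION 3

### B.1 Proof of Section 3.1

*Proof of Proposition 3.1.* A union bound gives $\mathbb P(\rho_i\le2^{-i}/q_{i+1})\le2^{-i}$, so the first claim follows from the Borel–Cantelli lemma.

For the second, fix $i$ and put $L=2/q_i$ and $\mu=q_i/16$. Delete all samples with label above $i$ and run the method on those that remain. These are i.i.d. with the conditional law. This auxiliary run agrees with the true run for the first $\rho_i-1$ steps. We bound its accumulator $S_\infty$.

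Let $\tau\le\infty$ be the first time with $\bar\eta_t\le1/L$. Then

$$S_{\tau-1}\le\max\{b,\,1+(aL)^{1/\alpha}\}.$$

Let $d_t=\operatorname{dist}(x_t,C_i)$. For $t\ge\tau$, apply Lemma A.1(i) at the projection of $x_t$ onto $C_i$. Convexity and (1) give $d_{t+1}^2\le d_t^2-\frac12\bar\eta_tF(x_t,\xi_t)$. By (b) and concavity of $s\mapsto s^{\gamma/2}$,

$$\mathbb E_td_{t+1}^\gamma\le(1-\gamma\mu\bar\eta_t/4)\,d_t^\gamma.$$

The event $\{t\ge\tau\}$ is determined before step $t$. Telescoping therefore gives $\mathbb E\sum_{t\ge\tau}\bar\eta_td_t^\gamma\le4/(\gamma\mu)$. Since $\|g_t\|\le Ld_t$, (1) also gives

$$\log S_t-\log S_{t-1}\le\|g_t\|^\gamma/S_{t-1}\le L^\gamma\bar\eta_td_t^\gamma/a.$$

Hence $\mathbb E\log S_\infty\le Kq_i^{-3}$, where $K$ depends only on the tuning.

In the true run, $0\le\log(1/\eta_{\rho_i})\le\log(2/a)+\log S_{\rho_i-1}$. Markov's inequality shows that the second claim fails at $i$ with probability $O(2^{-i})$. The Borel–Cantelli lemma finishes the proof. □

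### B.2 Proof of Section 3.2

**Choice of probabilities.** In Theorems 3.2 and 3.3, we define $q_{i+1}$ recursively so that

$$0<q_{i+1}\le4^{-i}q_i,\qquad\sup_{t\ge2^{-i}/q_{i+1}}r(t)\le\varepsilon_i^3,\qquad\text{where }\varepsilon_i=5^{-i}\exp(-2^i/q_i^3).\tag{3}$$

Once Proposition 3.1 applies, (2) follows if almost surely

$$\max\{\Delta_{\rho_i},\Delta_{\rho_i+1}\}\ge c\,\varepsilon_i^2\quad\text{for infinitely many }i,\tag{4}$$

with a constant $c>0$.

**A planar family.** Let $\sigma_1,\sigma_2,\dots$ be independent fair signs, independent of the labels. Define

$$\ell_i=5^{-i},\qquad m_1=0,\qquad m_{i+1}=m_i+2\sigma_i\ell_{i+1},\qquad J_i=[m_i-\ell_i,m_i+\ell_i].$$

Then $J_{i+1}=m_i+\sigma_i[\ell_{i+1},3\ell_{i+1}]\subset J_i$. For $x=(u,v)$, the loss with label $i$ is

$$F_0(x)=\tfrac12v^2,\qquad F_i(x)=\tfrac14\operatorname{dist}(u+v,J_i)^2\quad(i\ge1).$$

Take $q_1=\frac12$ and any positive sequence with $q_{i+1}\le q_i/2$. For each $\sigma$, Assumption 2.3 holds with $f^*=0$ and common minimizer $x^*=(\lim m_i,0)$. Since the intervals are nested,

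$$f(x)\ge\tfrac14v^2+\tfrac14q_i\operatorname{dist}(u+v,J_i)^2\qquad(i\ge1).\tag{5}$$

For any stepsize rule, define

$$E_i=\{\sigma_i(u_{\rho_i}+v_{\rho_i}-m_i)\le0\}.$$

Condition on all labels and on the rule's internal randomness. Both $m_i$ and $x_{\rho_i}$ are then functions of $\sigma_1,\dots,\sigma_{i-1}$. Given these signs, $E_i$ has probability at least $\frac12$, and it is determined by $\sigma_1,\dots,\sigma_i$. So $E_i$ occurs infinitely often almost surely. By Fubini's theorem, **we can fix a deterministic $\sigma$ for which $E_i$ occurs infinitely often almost surely.**

*Proof of Theorem 3.2.* Use the planar family with (3) and such a $\sigma$. Lemma A.1(i) gives $\|x_t-x^*\|\le\|x_1-x^*\|\le1$ for every sequence of samples, so $\|g_t\|\le1$.

Put $C_i=J_i\times\{0\}$. Conditions (a) and (c) of Proposition 3.1 hold. Condition (b) follows from

$$\mathbb E[F\mid I\le i]\ge\tfrac14v^2+\tfrac18q_i\operatorname{dist}(u+v,J_i)^2,\qquad\operatorname{dist}(x,C_i)^2\le3v^2+2\operatorname{dist}(u+v,J_i)^2.$$

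On $E_i$, the number $u_{\rho_i}+v_{\rho_i}$ is at distance at least $\ell_{i+1}$ from every $J_j$ with $j>i$. For large $i$, Proposition 3.1 then gives

$$|v_{\rho_i+1}-v_{\rho_i}|\ge\tfrac12\eta_{\rho_i}\ell_{i+1}\ge\varepsilon_i/10.$$

One of these two iterates has $|v|\ge\varepsilon_i/20$. Now (5) gives (4). □

*Proof of Theorem 3.3.* **Step 1: the problem.** Take $q_1=1$, use (3), and put $p_i=q_i-q_{i+1}\ge\frac34q_i$. Define $F_i(0)=0$ and

$$F_i'(x)=\operatorname{sign}(x)\min\{1,(|x|-q_{i+1})_+/p_i\}.$$

Let $\xi=(I,V)$, with $V$ uniform on $[0,1]$ and independent of $I$. Set

$$F(x,\xi)=VF_I(x)+\tfrac14(|x|-1)_+^2.$$

This loss is convex and $(1/p_I)$-smooth. If $j$ is the first index with $1/p_j>s$, then $\mathbb P(L(\xi)>s)\le q_j\le\frac43p_j<2/s$. Moreover,

$$\sum_{j\le i}p_jF_j'(x)=\operatorname{sign}(x)\,(\min\{|x|,1\}-q_{i+1})_+.$$

This identity gives $f(x)=x^2/4$. With $C_i=[-q_{i+1},q_{i+1}]$, it also gives $\mathbb E[F\mid I\le i]\ge\frac14\operatorname{dist}(x,C_i)^2$.

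Each step from $[-1,1]$ points toward zero and has length at most one. Hence $|x_t|\le1$ and $|g_t|\le1$ always, and Proposition 3.1 applies.

**Step 2: the iterate does not stall too close to zero.** Put $s=q_{i+1}$ and $\delta=2^{-i}$, with $i$ so large that $s\le|x_1|$. Condition on the past and on $I_t$, and suppose $x_t\ge s$. The case $x_t\le-s$ is symmetric.

Put $G=F_{I_t}'(x_t)$. If $G=0$, the iterate does not move. Otherwise, the derivative of the step length with respect to $V_t$ is $G\bar\eta_t$ for Type I. For Type II it is

$$G\eta_t\left(1-\frac{\alpha\gamma(V_tG)^\gamma}{S_{t-1}+(V_tG)^\gamma}\right)\in\left[\frac{G\bar\eta_t}{D},\,G\bar\eta_t\right],\qquad D=\frac{2(b+1)}{b-1}.$$

In both cases, $x_{t+1}$ has a density on an interval with right endpoint $x_t$, and this density varies by a factor of at most $D$. If the interval meets $(-\delta s,\delta s)$, it contains $(s/2,s)$. So, conditionally,

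$$\mathbb P(|x_{t+1}|<\delta s)\le4D\delta\,\mathbb P(|x_{t+1}|<s).$$

Sum this over the possible first entry times into $(-s,s)$. The first entry point lies in $(-\delta s,\delta s)$ with probability at most $4D\delta$. Before time $\rho_i$, an iterate in $(-s,s)$ cannot move. Hence

$$\mathbb P(|x_{\rho_i}|<2^{-i}q_{i+1})\le4D\,2^{-i}.$$

**Step 3: the jump.** By the Borel–Cantelli lemma, almost surely $|x_{\rho_i}|\ge2^{-i}q_{i+1}$ and $V_{\rho_i}\ge2^{-i}$ for all large $i$. For every $j>i$, (3) then gives

$$|F_j'(x_{\rho_i})|\ge\min\{1,(|x_{\rho_i}|-q_{i+2})/q_{i+1}\}\ge2^{-i-1}.$$

By Proposition 3.1, the step at time $\rho_i$ has length at least $\frac124^{-i}\eta_{\rho_i}\ge\varepsilon_i/2$. Since $f(x)=x^2/4$, (4) follows. □

*Proof of Theorem 3.5.* Let $x^*$ minimize $f$ and put $y_t=x_t-x^*$. As $f$ is $\mathbb EL(\xi)$-smooth, it suffices to bound $\|y_t\|^2$. Note that $\mu\|y_t\|\le\|\nabla f(x_t)\|\le1$.

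**Case (I): $\nabla F(x^*,\xi)=0$ almost surely.** The point $x^*$ is absorbing. For $y_t\ne0$, let $Z=\langle g_t,y_t\rangle/\|y_t\|^2$. Then $0\le Z\le L(\xi_t)$ and $\mathbb E_tZ\ge\mu$.

If $\bar\eta_1L(\xi_t)\le1$, Lemma A.1(i) and (1) give $\|y_{t+1}\|\le(1-\bar\eta_tZ/4)\|y_t\|$. Otherwise, $\|y_{t+1}\|\le(1+\bar\eta_tL(\xi_t))\|y_t\|$. Therefore

$$\mathbb E_t\|y_{t+1}\|\le\left(1-\tfrac9{40}\mu\bar\eta_t+\tfrac1{10}\mu\bar\eta_t\right)\|y_t\|\le\left(1-\tfrac18\mu a(b+t)^{-\alpha}\right)\|y_t\|.$$

Thus $\mathbb E\|y_t\|=O(e^{-ct^{1-\alpha}})$ for some $c>0$. It follows that $\sum_tt\|y_t\|<\infty$ almost surely, which implies the claim.

**Case (II): otherwise.** The function $x\mapsto\mathbb E\min\{1,\|\nabla F(x,\xi)\|^\gamma\}$ is continuous and everywhere positive. It is therefore bounded away from zero on the ball $\|x-x^*\|\le1/\mu$. The strong law for bounded martingale differences gives $\liminf S_t/t>0$. So $\sup_t(t+1)^\alpha\bar\eta_t<\infty$ almost surely.

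The rest is a standard exponential-moment argument. Fix $K\in\mathbb N$, and define

$$\tau=\min\{t:(t+1)^\alpha\bar\eta_t>K\},\qquad Y_t=\frac{\mu t^\alpha}{2K}\|y_t\|^2.$$

We have $0\le\bar\eta_t-\eta_t\le\bar\eta_t/S_{t-1}\le\bar\eta_t^2/a$. Hence, for a constant $C$,

$$\|y_{t+1}\|^2\le\|y_t\|^2-2\bar\eta_t\langle g_t,y_t\rangle+C\bar\eta_t^2.$$

For $0\le s\le\mu$, Hoeffding's lemma gives $\mathbb E_te^{-s\langle g_t,y_t\rangle}\le e^{-s\mu\|y_t\|^2/2}$. Use $s=\mu(t+1)^\alpha\bar\eta_t/K$ and put $\kappa_t=\mu\bar\eta_t/2$. On $\{t<\tau\}$, for $t$ beyond a deterministic time,

$$\mathbb E_te^{Y_{t+1}}\le e^{(1+1/t)^\alpha(1-2\kappa_t)Y_t+C\kappa_t}\le e^{(1-\kappa_t)Y_t+C\kappa_t}\le e^{Y_t}+e^C.$$

Here we used $1/t\le\kappa_t\le\frac12$, which holds for large $t<\tau$ by (1) and $\alpha<1$. Thus $\mathbb E[e^{Y_t}\mathbf 1\{t\le\tau\}]=O(t)$. By Markov's inequality and the Borel–Cantelli lemma, $Y_t\le3\log t$ eventually, almost surely on $\{\tau=\infty\}$. A union over $K$ completes the proof. □

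### B.3 Proof of Section 3.3

*Proof of Theorem 3.6.* Put $w(t)=\sqrt{r(t)}+\sqrt{r(t+1)}$, so that $\sum_{t\le T}w(t)=o(T^{2/3})$. Use the planar family with $q_{i+1}=T_i^{-2/3}$. Choose the integers $T_i$ recursively, so large that $q_{i+1}\le q_i/2$ and

$$q_{i+1}\sum_{t\le T_i}w(t)\le2^{-i}\ell_{i+1},\qquad r(T_i)\le2^{-i}q_{i+1}\ell_{i+1}^2,\qquad\sup_{t\ge2^{-i}/q_{i+1}}r(t)\le2^{-i}\ell_{i+1}^2.\tag{6}$$

Fix $\sigma$ so that $E_i$ occurs infinitely often almost surely.

Let $X_i=\sum_{t\le T_i}w(t)\mathbf 1\{I_t>i\}$. By (6), $\mathbb E\sum_iX_i/\ell_{i+1}<\infty$. Also $\mathbb P(\rho_i>T_i)\le\exp(-T_i^{1/3})$, which is summable. So almost surely

$$X_i=o(\ell_{i+1}),\qquad\text{and}\qquad2^{-i}/q_{i+1}\le\rho_i\le T_i\ \text{ for all large }i.$$

Take a trajectory with all these properties. Suppose, for a contradiction, that $\Delta_t\le Kr(t)$ for all $t$ and some finite $K$. By (5), $|v_t|\le2\sqrt{Kr(t)}$. Each step either leaves $u$ unchanged or changes $u$ and $v$ by the same amount. Consequently,

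$$|u_{t+1}-u_t|\le|v_{t+1}-v_t|\le2\sqrt K\,w(t).\tag{7}$$

Let $i\to\infty$ along the indices for which $E_i$ occurs. Write $\ell=\ell_{i+1}$ and $s_t=\sigma_i(u_t-m_i)$.

- By the third condition in (6), both $|v_t|$ and $|s_{t+1}-s_t|$ are $o(\ell)$, uniformly over $t\ge\rho_i$.
- By $E_i$, we have $s_{\rho_i}\le o(\ell)$.
- By (5) and the second condition in (6), $\operatorname{dist}(u_{T_i}+v_{T_i},J_{i+1})=o(\ell)$. So $s_{T_i}\ge\ell-o(\ell)$.

Thus $s_t$ crosses $[\ell/4,3\ell/4]$ between times $\rho_i$ and $T_i$. The steps that start inside this interval have total length at least $\ell/2-o(\ell)$.

At the start of any such step, $u_t+v_t\in J_i$. The losses $F_1,\dots,F_i$ have zero gradient there, and $F_0$ never moves $u$. Only labels above $i$ can contribute. By (7), the total length is at most $2\sqrt KX_i=o(\ell)$, a contradiction. □

*Proof of Theorem 3.7.* Fix an integer $k\ge2$. Define $H$ and $\phi$, both vanishing at zero, by

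$$H'(s)=\min\{s_+,1\},\qquad\phi'(u)=k^{-1}\min\{u_+,1\}^{k-1}.$$

The two losses are $F_\pm(u,v)=\frac13H(\phi(u)\pm v)$. They are nonnegative and convex, they vanish at the origin, and their gradients have norm below one. Since $\phi'$ is bounded by one and 1-Lipschitz, they are 1-smooth.

**Step 1: an invariant region.** We claim that $0<u_t\le1$ and $|v_t|\le\phi(u_t)$ for all $t$. By symmetry, consider a step on $F_+$ from such a point $(u,v)$. With $\delta=\frac13\eta_t(\phi(u)+v)\ge0$, the new point is

$$\tilde u=u-\delta\phi'(u),\qquad\tilde v=v-\delta.$$

Convexity gives $\phi(\tilde u)\ge\phi(u)-\delta$. Hence $\tilde v\le\phi(\tilde u)$ and $\tilde v+\phi(\tilde u)\ge v+\phi(u)-2\delta\ge0$. Also, because $\phi(u)=u^k/k^2$ on $[0,1]$,

$$0\le u-\tilde u\le\tfrac{2}{3k^3}\eta_tu^{2k-1}<u.$$

This proves the claim. Using $(1-s)^{-n}\le1+2ns$ for $0\le ns\le\frac12$, the last display also gives $u_{t+1}^{2-2k}\le u_t^{2-2k}+\eta_t$. Put $P_t=1+\sum_{j<t}\eta_j$ and $\lambda=k/(k-1)$. Then

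$$\phi(u_t)\ge k^{-2}P_t^{-\lambda/2},\qquad\Delta_t\ge\tfrac16\phi(u_t)^2\ge\frac{P_t^{-\lambda}}{6k^4}.\tag{8}$$

**Step 2: the accumulator grows.** At each step, $\|g_t\|\ge\phi(u_t)/3$ with conditional probability at least $\frac12$. The sequence $u_t$ is nonincreasing. By the martingale strong law and (8), almost surely $S_{t-1}\ge c\,tP_t^{-\gamma\lambda/2}$ for large $t$ and some $c>0$.

Let $\omega=\alpha\gamma\lambda/2$, which is below one for large $k$. For either type and any clock,

$$P_{t+1}-P_t=\eta_t\le aS_{t-1}^{-\alpha}\le Ct^{-\alpha}P_t^\omega.$$

By concavity, $P_{t+1}^{1-\omega}-P_t^{1-\omega}\le Ct^{-\alpha}$. So $P_t=O(t^{(1-\alpha)/(1-\omega)})$. By (8), $\Delta_t$ is eventually at least a positive multiple of $t^{-\lambda(1-\alpha)/(1-\omega)}$. The quantity $\lambda(1-\alpha)/(1-\omega)$ tends to $\theta_0$ as $k\to\infty$. Choose $k$ so that it is below $\theta$. □

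*Proof of Theorem 3.8.* Put $\theta=1-\beta$ and $X^*=\arg\min f$.

**Step 1: localization.** Under Assumption 2.3, each point of $X^*$ minimizes almost every loss. Taking a countable dense subset shows that almost every loss is minimized on all of $X^*$. Hence

$$\|g_t\|\le\operatorname{dist}(x_t,X^*),\qquad\mathbb E_t\|g_t\|^2\le2\Delta_t.$$

Since $\eta_t\le1$ eventually, Lemma A.1(i) shows that the iterates are almost surely bounded.

For rational $c\in(0,1]$ and $D>0$, let $\Omega_{c,D}$ be the event that, for all large $t$,

$$ct^{-\beta}\le\eta_{t-1}\le c^{-1}t^{-\beta}\qquad\text{and}\qquad\operatorname{dist}(x_t,X^*)\le D.$$

We will prove that, almost surely on $\Omega_{c,D}$,

$$\limsup_{T\to\infty} T^\theta\Delta_T\le CD^2.\tag{9}$$

Here and below, $C$ depends only on $c$.

This suffices. Almost every trajectory lies in some $\Omega_{c,D}$, so (9) gives $\Delta_t\to0$. Compactness then gives $\operatorname{dist}(x_t,X^*)\to0$. Thus (9) holds with the same $c$ and every rational $D>0$.

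Replacing $F(x,\xi)$ by $D^{-2}F(Dx,\xi)$, we may assume $D=1$.

**Step 2: comparison on dyadic windows.** For large $T$, put

$$h=T^{-\beta},\qquad m=\lceil1/h\rceil,\qquad t_k=T-(2^k-1)m.$$

Let $K$ be the largest index with $t_K\ge T/2$. Then $2^{-K}\le4m/T\le8T^{-\theta}$. On $\Omega_{c,1}$ and for large $T$, we have $ch\le\eta_{t-1}\le2h/c\le1$ throughout $[T/2,T]$.

For $k<K$, start exact gradient descent on $f$ from $x_{t_{k+1}}$ at time $t_{k+1}$, using stepsize $\eta_{t-1}$ at time $t$. Let $z_k$ be its position at time $t_k$. Let $z_K$ be the projection of $x_{t_K}$ onto $X^*$. Put $e_k=\|x_{t_k}-z_k\|$, so that $e_K\le1$.

The window ending at $t_k$ has $2^km$ steps. Lemma A.1(iii) gives

$$f(z_k)\le f(z_{k+1})+c^{-1}2^{-(k+1)}e_{k+1}^2.$$

Smoothness gives $\Delta_T\le2(f(z_0)-f^*)+e_0^2$. Together,

$$\Delta_T\le CT^{-\theta}+C\sum_{k<K}2^{-k}e_k^2.\tag{10}$$

**Step 3: deviation within a window.** Call a deterministic sequence $\nu=\nu_T$ *valid* if, almost surely on $\Omega_{c,1}$, we have $\max_{T/2\le t\le T}\Delta_t\le\nu_T$ for all large $T$. Fix a valid $\nu$ and put $B=4h/c$. Write

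$$x_{t+1}=x_t-\eta_{t-1}\nabla f(x_t)+\zeta_t+(\eta_{t-1}-\eta_t)g_t,\qquad\zeta_t=\eta_{t-1}(\nabla f(x_t)-g_t).$$

On $\Omega_{c,1}$, the norms of the last term sum to at most $B$ over $[T/2,T]$, by telescoping. By Lemma A.1(ii), deleting these terms while keeping the vectors $\zeta_t$ changes the endpoint of a window by at most $B$.

It remains to compare gradient descent with and without the perturbations $\zeta_t$. In both recursions, use the stepsize $\min\{\eta_{t-1},1\}$. Multiply $\zeta_t$ by the indicator of the predictable event

$$\{\eta_{t-1}\le2h/c,\ \operatorname{dist}(x_t,X^*)\le1,\ \Delta_t\le\nu\}.$$

These changes have no effect on $\Omega_{c,1}$ for large $T$. After them, the difference of the two recursions satisfies the hypotheses of Lemma A.2.

Apply that lemma with $n=2^km$ and $s=3\log T$. We use $z=(1+\sqrt{n\nu})^{-1}$ for all windows, and also $z=\frac1{13}\log T$ when $n\nu\le T^{-1/12}$. Each failure probability is $O(T^{-3})$, and there are $O(\log T)$ windows for each $T$. By the Borel–Cantelli lemma, almost surely on $\Omega_{c,1}$, for all large $T$ and all $k<K$,

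$$2^{-k}e_k^2\le C(2^{-k}h^2+h\nu)\log^2T,\tag{11}$$

$$e_k\le40B\qquad\text{if }2^km\nu\le T^{-1/12}.\tag{12}$$

**Step 4: bootstrap.** By (10) and (11), each valid $\nu$ gives

$$\Delta_T\le C\big(T^{-\theta}+h^2\log^2T+h\nu\log^3T\big).\tag{13}$$

Since $\beta\ge\frac13$, we have $h\le T^{-\theta/2}$. The choice $\nu=1$ is valid by smoothness. Applying (13) shows that $\nu=T^{-3\theta/8}$ is valid. Applying it again shows that $\nu=T^{-3\theta/4}$ is valid.

With this last choice, the third term of (13) is $o(T^{-\theta})$. If $\beta>\frac13$, so is the second, and (9) follows.

If $\beta=\frac13$, then $\nu=T^{-1/2}$ and $h^2=T^{-\theta}$. By (12), the windows with $2^km\le T^{5/12}$ contribute at most $Ch^2$ to (10). The other windows have $2^{-k}\le2T^{-1/12}$, so by (11) they contribute $o(h^2)$. This proves (9). □

*Proof of Corollary 3.9.* Let $\beta=1-\theta^*\in[\frac13,1)$ and $A_t=t^{\beta/\alpha}+S_t$. The stepsizes decrease to zero, so Lemma A.1(i) gives $\sum_t\eta_t\|g_t\|^2<\infty$ almost surely. By Kronecker's lemma,

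$$\sum_{j\le t}\|g_j\|^2=o(1/\eta_t)=o(A_t^\alpha).$$

Hölder's inequality and $t\le A_t^{\alpha/\beta}$ yield

$$S_t-b\le t^{1-\gamma/2}\Big(\sum_{j\le t}\|g_j\|^2\Big)^{\gamma/2}=o\Big(A_t^{\frac\alpha\beta(1-\frac\gamma2)+\frac{\alpha\gamma}2}\Big).$$

The last exponent is at most one, because $\beta\ge1-\theta_0=\alpha(2-\gamma)/(2-\alpha\gamma)$. Hence $S_t=o(A_t)$ and $\eta_t\sim at^{-\beta}$. Theorem 3.8 gives the stated rate.

Theorem 3.6 excludes every exponent above $\frac23$. Theorem 3.7 and Remark 2.4 exclude every exponent above $\theta_0$. □
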